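# One Unstable Zero Is Free, Two Are Not: The Minimax Regret of Bandit Control, Plant by Plant

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit control of a linear system under adversarial disturbances is known to admit $\tilde O(\sqrt T)$ regret when the costs are strongly convex and smooth. We ask which plants admit this rate for all convex costs of their output. We determine the minimax regret, up to logarithmic factors, for almost every stable plant with at least two outputs.

The rate is $\sqrt T$ if the plant has more inputs than outputs, or equally many and at most one unstable zero. It is $T^{2/3}$ otherwise, against an oblivious adversary. The same boundary decides whether $\sqrt T$ regret is attainable for quadratic costs that are not strongly convex.

For the upper bound, we show that a plant with one unstable zero can change policy at negligible cost, at a moment selected by the disturbances. For the lower bound, we show that two unstable zeros let the adversary restrict the controller's free movements to a martingale. This obstruction disappears with $O(\log T)$ rounds of disturbance preview.

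## 1 Introduction

In bandit nonstochastic control, a controller drives a known linear system that is subject to arbitrary bounded disturbances. After each input it observes the new output and one number, the cost of that output. Its regret is its total cost minus that of the best policy in a benchmark class.

When the entire cost function is revealed, every stable plant admits $\tilde O(\sqrt T)$ regret for Lipschitz convex costs (Agarwal et al., 2019; Simchowitz et al., 2020). Under bandit feedback the controller must keep changing its policy in order to learn, and each change excites a transient. Suggala, Sun, Netrapalli and Hazan (2024) showed that strongly convex quadratic costs still allow $\tilde O(\sqrt T)$ regret. Their proof uses the *affine memory* of control problems, in which past decisions enter the cost through a convolution. They also showed that general losses with memory are harder, and they asked what is achievable in control with general convex costs.

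Without curvature in the costs, any remaining advantage must come from the convolution itself. This raises the question we study: **for which plants is memory free under bandit feedback?**

### 1.1 Our contributions

Consider two independent channels with a joint convex cost:
$$y^{(i)}_{t+1}=u^{(i)}_t-\lambda_i u^{(i)}_{t-1}+\text{disturbance},\qquad i=1,2 .$$
The numbers $\lambda_i$ are the zeros of the plant, and a zero is unstable if $|\lambda_i|>1$. Our results give minimax regret $\tilde\Theta(\sqrt T)$ for $(\lambda_1,\lambda_2)=(2,\tfrac12)$ and $\tilde\Theta(T^{2/3})$ for $(2,3)$. Both plants satisfy the convolution invertibility assumption of Suggala et al. (2024). Moreover, either channel of the second plant, taken alone, has regret $\tilde\Theta(\sqrt T)$.

> **Contribution 1.** For almost every stable plant with at least two outputs, the minimax regret is $\tilde\Theta(\sqrt T)$ or $\tilde\Theta(T^{2/3})$. The numbers of inputs, outputs and unstable zeros decide which (Theorem 1).

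> **Contribution 2.** We give a controller with bounded inputs and $\tilde O(\sqrt T)$ regret for arbitrary Lipschitz convex output costs, on invertible plants with at most one unstable zero. With $O(\log T)$ rounds of preview, any number of unstable zeros is allowed (Theorem 2).

> **Contribution 3.** Two or more unstable zeros in general position force $\tilde\Omega(T^{2/3})$ regret, even if the controller may use inputs as large as $e^{cT}$. With bounded inputs they also rule out $\sqrt T$ regret for convex quadratic costs (Theorem 3).

| Paper | Costs | Plants | Regret |
|---|---|---|---|
| Gradu et al. (2020); Cassel and Koren (2020) | convex | all | $\tilde O(T^{3/4})$ |
| Mini-batching (Arora et al., 2012) of Bubeck et al. (2021) | convex | all | $\tilde O(T^{2/3})$ |
| Suggala et al. (2024) | strongly convex, quadratic | all | $\tilde O(\sqrt T)$ |
| Sun and Lu (2024) | strongly convex, smooth | all | $\tilde O(\sqrt T)$ |
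| **Theorem 2** | convex in the output | at most one unstable zero | $\tilde O(\sqrt T)$ |
| **Theorem 3** | convex in the output | two or more unstable zeros, or too few inputs | $\tilde\Omega(T^{2/3})$ |

*Table 1: Bandit control of stable plants under adversarial disturbances. The earlier upper bounds also allow the cost to depend on the input. Our theorems have nondegeneracy hypotheses, stated below.*

In our model the inputs obey a hard bound and the cost depends on the output. An arbitrary convex cost of the input as well turns the input into an additional output. Almost every plant then has regret $\tilde\Theta(T^{2/3})$ (Remark 1).

### 1.2 Related works

**Bandit convex optimization.** Bubeck et al. (2021) gave a polynomial-time algorithm with $\tilde O(\sqrt T)$ regret for adversarial convex losses without memory. Bakhtiari et al. (2026) and He and Zhang (2026) obtain $\tilde O(d^{3/2}\sqrt T)$. We use such an algorithm as a black box.

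**Online control.** We use the policy class of Simchowitz et al. (2020) and the affine memory formulation of Simchowitz (2020). Optimal bandit rates under curvature assumptions were developed by Cassel and Koren (2020), Sun et al. (2023), Suggala et al. (2024) and Sun and Lu (2024). Randomized update times appear in Cassel and Koren (2020). Interleaving copies of a learner to absorb delay is due to Weinberger and Ordentlich (2002).

**Lower bounds for bandit algorithms.** Dekel et al. (2014) proved the $\tilde\Omega(T^{2/3})$ bound for bandits with switching costs, and we use their multi-scale random walk. Koren et al. (2017) treated metric movement costs. Gan (2026) found the exact logarithmic factor for switching costs, using random switching times and detours. Our bound for plants with too few inputs embeds a switching cost and is close to this line of work. The bound for two unstable zeros needs a different mechanism, because on those plants switching is free whenever the disturbances are predictable.

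**Zeros in control theory.** It is classical that unstable zeros limit tracking accuracy (Kwakernaak and Sivan, 1972; Qiu and Davison, 1993). It is also known that exciting the zero dynamics in advance overcomes this limit when the target is previewed (Devasia et al., 1996; Zou and Devasia, 1999). That theory separates plants with no unstable zero from plants with some. For bandit regret, the boundary lies between one and two.

### 1.3 Paper organization

Section 2 defines the problem and states the classification. Section 3 presents the controller, Section 4 the lower bound, and Section 5 the remaining questions. Complete proofs are in Appendices A–C.

### 1.4 Notations

Norms are Euclidean or operator norms. Constants in $O(\cdot)$ and $\lesssim$ may depend on the plant and on the policy radius $R_{\mathcal M}$, but not on $T$. A tilde also hides logarithmic factors. We assume throughout that $T$ is sufficiently large. For a real number $r$, we write $\bar r$ for its projection onto $[-1,1]$.

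## 2 Preliminaries

### 2.1 Bandit control with affine memory

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+e_t,\qquad x_1=0,$$
with state, input and output dimensions $d_x,d_u,d_y$. The matrices are known, and $A$ has spectral radius less than one. A stabilizing output feedback, if one is needed, is absorbed into $A$. In round $t$ the controller has seen $y_1,\dots,y_t$ and chooses $u_t$. It then observes $y_{t+1}$ and the number $c_t(y_{t+1})$.

**Assumption 1 (Oblivious adversary).** The sequences $w_t,e_t,c_t$ are fixed in advance, with $\|w_t\|,\|e_t\|\le1$. Each $c_t$ is convex and $1$-Lipschitz, and $|c_t(0)|\le 1$.

Let $y^{\rm nat}_t$ be the output under zero input, which the controller can compute from its observations. Put $G^{[i]}=CA^iB$ and $G(\zeta)=\sum_{i\ge0}G^{[i]}\zeta^i$. Then
$$y_{t+1}=y^{\rm nat}_{t+1}+z_t,\qquad z_t=\sum_{i\ge0}G^{[i]}u_{t-i}.$$
We call $z_t$ the *response* and write $q_t(z)=c_t(y^{\rm nat}_{t+1}+z)$.

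The benchmark is the class of disturbance response controllers
$$u_t=\sum_{i=0}^{m-1}M^{[i]}y^{\rm nat}_{t-i},\qquad \sum_i\|M^{[i]}\|\le R_{\mathcal M},$$
where $R_{\mathcal M}\ge1$. We write such a policy as $u_t=Y_t\theta$, where $\theta$ ranges over a convex body $\mathcal K\subset\mathbb R^d$ and $d=md_ud_y$. Its response is $G_t\theta$, with $G_t=\sum_iG^{[i]}Y_{t-i}$. The matrices $Y_t$ and $G_t$ are known before $u_t$ is chosen. The regret is
$$\mathrm{Regret}_T=\sum_{t=1}^Tq_t(z_t)-\min_{\theta\in\mathcal K}\sum_{t=1}^Tq_t(G_t\theta).$$
Let $\mathfrak R_T(U)$ be the minimax expected regret over controllers that always satisfy $\|u_t\|\le U$.

We rely on one external regret bound, the main theorem of Bakhtiari et al. (2026) with failure probability $1/n$.

**Fact 1.** For every convex body $\mathcal K\subset\mathbb R^d$ and horizon $n$, there is a randomized algorithm `BASE` that plays $X_j\in\mathcal K$, observes $g_j(X_j)$, and guarantees
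$$\mathbb E\sum_{j=1}^n\big(g_j(X_j)-g_j(\theta)\big)\le\tilde O(d^{3/2}\sqrt n)\quad\text{for every }\theta\in\mathcal K .$$
The convex losses $g_j:\mathcal K\to[0,1]$ may depend on the entire past, but not on the algorithm's fresh randomness in round $j$.

### 2.2 Zeros

A number $\lambda\in\mathbb C$ is a *zero* with *direction* $\mathsf j$ if there are row vectors $\mathsf l\ne0$ and $\mathsf j$ such that
$$\mathsf lA=\lambda\mathsf l+\mathsf jC,\qquad \mathsf lB=0 .$$
It is *unstable* if $|\lambda|>1$.

**Assumption 2 (Invertibility).** The matrix $CB$ has full row rank, and no zero lies on the unit circle.

Under Assumption 2, let $k$ be the number of unstable zeros, counted with algebraic multiplicity (see Appendix A.1). The next lemma is the standard normal form (Isidori, 1995), stated in the way we need it.

**Lemma 1 (Zero dynamics).** Under Assumption 2 there is a real controllable pair $(F,J)$, where $F$ is $k\times k$ and its eigenvalues are the unstable zeros. Multiplying a left eigenvector of $F$ by $J$ gives the direction of the corresponding zero. Define
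$$v_0=0,\qquad v_t=Fv_{t-1}+Jz_t. \tag{1}$$

(a) For every input sequence, $\|v_t\|\lesssim\max_{r\le t}\|u_r\|$.

(b) A causal linear map turns any target sequence $(z_t)$ into inputs with exactly that response. These inputs satisfy $\|u_t\|\lesssim\max_{r\le t}(\|z_r\|+\|v_r\|)$.

The controller can therefore choose its responses freely, provided that the unstable recursion (1) stays bounded. Policy $\theta$ has $v_t=V_t\theta$, where $V_t=FV_{t-1}+JG_t$. By part (a), $\|V_t\theta\|\lesssim1$ on $\mathcal K$.

### 2.3 The classification

**Theorem 1 (Minimax regret).** Fix $d_x\ge d_y\ge2$ and $d_u\ge1$, and let $1\le m\le\mathrm{poly}(\log T)$. For Lebesgue-almost every $(A,B,C)$ with $A$ stable, there are $U_0,c>0$ such that, for all $U_0\le U\le e^{cT}$,
$$\mathfrak R_T(U)=\begin{cases}\tilde\Theta(\sqrt T)&\text{if }d_u>d_y,\text{ or if }d_u=d_y\text{ and }k\le1,\\[2pt] \tilde\Theta(T^{2/3})&\text{if }d_u<d_y,\text{ or if }d_u=d_y\text{ and }k\ge2.\end{cases}$$

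Appendix A derives this from Theorems 2 and 3, whose hypotheses are explicit.

## 3 `ZCC`: Zero-Crossing Controller for Convex Costs

**Challenges.** Changing policy from $\theta$ to $\theta+\Delta$ after round $t$ leaves the state (1) displaced by $V_t\Delta$. This displacement grows exponentially, and removing it directly has a constant cost. If the future were known, a tiny earlier perturbation could be timed to grow into exactly $V_t\Delta$. But $V_t$ is chosen by the adversary.

### 3.1 Free switches

When $k=1$, the future is not needed. We start a perturbation of size $1/T$ with the right sign and let it grow. It must cross the bounded scalar sequence $V_t\Delta$ within $O(\log T)$ rounds, and we switch at the crossing.

In this section $\ell=O(\log T)$ is the length of a switch. We replace $Y_t$ by zero for $t\le\ell$ and for $t>T$. This changes the total cost of each policy by $O(\ell)$ and lets us start the schedule at negative times.

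**Lemma 2 (Free switch).** Suppose Assumption 2 holds, and either $k\le1$ or $Y_{t+\ell}$ is known in round $t$. For every starting time $s$ and every $\Delta\in\mathcal K-\mathcal K$, the controller can causally compute a signal
$$S_t(s,\Delta)=\rho_t(s,\Delta)\,G_t\Delta+\iota_t$$
with the following properties.

1. The coefficient $\rho_t$ lies in $[0,1]$. It equals $0$ for $t<s$ and $1$ for $t\ge s+\ell$.
2. The correction satisfies $\|\iota_t\|\lesssim1/T$. It vanishes unless $\max(s,1)\le t<s+\ell$.
3. The state (1) driven by $S$ is $O(1)$ at all times. It equals $V_t\Delta$ for $t\ge s+\ell-1$.

### 3.2 Algorithm and guarantee

The crossing time depends on $\Delta$, so the cost of visiting a point need not be a convex function of that point. We deal with this in two ways.

First, the controller rests at the *mean* of `BASE`'s next play. Three interleaved copies of `BASE` ensure that neighboring means are determined in advance.

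Second, a detour to the random play itself is taken with probability one half. Otherwise the controller takes the negative of the average detour, which cancels the effect of the crossing times.

Choose a constant $\Gamma\ge\sup_{t,\theta}|q_t(G_t\theta)|$. Define $f_t(\theta)=(q_t(G_t\theta)+\Gamma)/(2\Gamma)$ for $1\le t\le T$, and $f_t=0$ otherwise.

**Algorithm 1 (`ZCC`).** Set $h=\lceil\log_2T\rceil$, $H=4\ell(h+1)$ and $n=\lceil T/H\rceil+2$.

1. For $j=1,\dots,n+1$, independently draw $\xi_j\in\{-h,\dots,h\}$ with probabilities proportional to $2^{-|\xi_j|}$. Set $s_j=(j-2)H+2\ell\xi_j$. Block $j$ consists of the rounds $s_j\le t<s_{j+1}$.
2. Run three copies of `BASE`, with copy $j\bmod3$ serving block $j$. Let $\pi_j$ be the conditional law of its next play and $\mu_j$ the mean of $\pi_j$. Put $\mu_0=\mu_1$ and $\mu_{n+1}=\mu_n$.
3. In block $j$, take as target response $G_t\mu_{j-1}+S_t(s_j,\mu_j-\mu_{j-1})$.
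4. Independently draw $X_j\sim\pi_j$, a fair coin, and a uniform integer $t_j$ in $I_j=[(j-\frac52)H,(j-\frac12)H)$. If $s_j+2\ell\le t_j<s_{j+1}-\ell$, define
$$D_t(X)=S_t(t_j-\ell,X-\mu_j)-S_t(t_j+1,X-\mu_j)$$
and modify the target as follows. On heads, add $D_t(X_j)$; we call this a *probe*. On tails, add $-\mathbb E_{X\sim\pi_j}D_t(X)$.
5. Produce the target response using Lemma 1(b).
6. Return the value $g_j(X_j)$ to the copy, where $g_j$ is defined in (2) below.

To define $g_j$, put $\phi_j(t)=\rho_t(s_j,\mu_j-\mu_{j-1})$. Let $\omega_j(t)$ be the average of $\phi_j(t)-\phi_{j+1}(t)$ over fresh draws of $s_j$ and $s_{j+1}$, with the means held fixed. Let $p_j(t)$ be the probability that block $j$ has a probe with $t_j=t$. Then
$$g_j(\theta)=\mathbf 1\{\text{block }j\text{ has a probe}\}\,\min\Big\{1,\frac{\omega_j(t_j)}{16H\,p_j(t_j)}\Big\}\,f_{t_j}(\theta). \tag{2}$$

**Theorem 2 (`ZCC` regret).** Suppose Assumptions 1 and 2 hold. Suppose also that either the plant has at most one unstable zero, or $y^{\rm nat}$ is revealed $\ell=O(\log T)$ rounds in advance. Then `ZCC` has inputs of norm $O(1)$ and
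$$\mathbb E[\mathrm{Regret}_T]\le\tilde O(d^{3/2}\sqrt T).$$

The proof uses the costs only on a bounded set. It therefore also covers convex quadratic costs with bounded coefficients.

**Proof overview.** By convexity, the expected cost in round $t$ is at most a mixture of the costs of the laws $\pi_j$, with weights $\omega_j(t)$. The losses (2) estimate exactly this mixture. The geometric tails of the block boundaries ensure that every round with non-negligible weight is probed with comparable probability. See Appendix B.

## 4 Lower Bound for the Remaining Plants

We say that the unstable zeros are *in general position* if they are simple, no two have parallel directions, and the products $\lambda_i\lambda_{i'}$ with $i<i'$ are distinct. When $k=2$, only the first two conditions have content.

When $d_u<d_y$, let $z^*$ be the first column of $G(1)$. Let $\mathcal D(\zeta)$ be the determinant of the first $d_u+1$ rows of the matrix $[\,G(\zeta)\ \ z^*\,]$. Note that $\mathcal D(1)=0$.

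**Theorem 3 (Lower bound).** Suppose that one of the following holds.

(a) $d_u=d_y$, Assumption 2 holds, and there are $k\ge2$ unstable zeros in general position.

(b) $d_u<d_y$, and the only root of $\mathcal D$ on the unit circle is a simple root at $1$.

Then there is $c>0$ such that every controller with $\|u_t\|\le e^{cT}$ has expected regret $\gtrsim T^{2/3}/\log T$ on some instance satisfying Assumption 1.

If the inputs are bounded by a constant $U$, there is also an oblivious instance with convex quadratic costs of bounded coefficients on which the expected regret is $\Omega_U(T^{3/5}/\log^{6/5}T)$.

**Proof idea.** In case (a), we build a random reference policy together with a linear measurement of how much of that policy the controller is following. The measurement is updated by random signs that the controller cannot foresee. The controller can move the measured value without cost, but only as a martingale, and any drift is charged by the costs.

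Learning requires this value to fluctuate. A martingale that keeps fluctuating must spread out, so the controller has to pay to bring it back. This payment plays the role of a switching cost. The dual process that we use resembles the consistent price systems of markets with transaction costs (Jouini and Kallal, 1995). See Appendix C.

**Remark 1 (Costs that depend on the input).** For costs $c_t(y_t,u_t)$, as in Suggala et al. (2024), the transfer function to the cost's arguments is $\binom{I}{\zeta G(\zeta)}$. The proof of case (b) applies to this matrix unchanged, with $\mathcal D(\zeta)=G_{11}(1)-\zeta G_{11}(\zeta)$. Together with Appendices A.2 and A.3, this gives minimax regret $\tilde\Theta(T^{2/3})$ for Lipschitz convex costs on almost every stable plant.

## 5 Conclusions, discussions, and future work

Affine memory by itself is free under bandit feedback for some plants and costly for others. For generic plants with several outputs, we have identified exactly which. The following questions remain open.

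- **One input and one output.** Theorem 2 covers such plants when $k\le1$. We do not classify those with $k\ge2$, whose zero directions are necessarily parallel. Some are easy: the plant $z_t=u_t-4u_{t-2}$ has $k=2$, but Lemma 2 applies separately to its even and odd rounds.
- **Quadratic input penalties.** Does Theorem 2 survive when a fixed penalty $\|u_t\|^2$ is added to an arbitrary convex output cost?
- **Computation.** `ZCC` uses exact expectations under $\pi_j$, and we make no claim about its running time.

## References

- N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. Online control with adversarial disturbances. ICML, 2019.
- R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
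- S. Bubeck, R. Eldan, Y. T. Lee. Kernel-based methods for bandit convex optimization. JACM, 2021.
- A. Cassel, T. Koren. Bandit linear control. NeurIPS, 2020.
- O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.
- S. Devasia, D. Chen, B. Paden. Nonlinear inversion-based output tracking. IEEE Trans. Automatic Control, 1996.
- C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.
- P. Gradu, J. Hallman, E. Hazan. Non-stochastic control with bandit feedback. NeurIPS, 2020.
- L. He, L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.
- A. Isidori. *Nonlinear Control Systems*, 3rd edition. Springer, 1995.
- E. Jouini, H. Kallal. Martingales and arbitrage in securities markets with transaction costs. J. Economic Theory, 1995.
- T. Koren, R. Livni, Y. Mansour. Multi-armed bandits with metric movement costs. NeurIPS, 2017.
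- H. Kwakernaak, R. Sivan. The maximally achievable accuracy of linear optimal regulators and linear optimal filters. IEEE Trans. Automatic Control, 1972.
- L. Qiu, E. J. Davison. Performance limitations of non-minimum phase systems in the servomechanism problem. Automatica, 1993.
- M. Simchowitz. Making non-stochastic control (almost) as easy as stochastic. NeurIPS, 2020.
- M. Simchowitz, K. Singh, E. Hazan. Improper learning for non-stochastic control. COLT, 2020.
- A. Suggala, Y. J. Sun, P. Netrapalli, E. Hazan. Second order methods for bandit optimization and control. COLT, 2024.
- Y. J. Sun, Z. Lu. Tight rates for bandit control beyond quadratics. arXiv:2410.00993, 2024.
- Y. J. Sun, S. Newman, E. Hazan. Optimal rates for bandit nonstochastic control. NeurIPS, 2023.
- M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. IEEE Trans. Information Theory, 2002.
- Q. Zou, S. Devasia. Preview-based stable-inversion for output tracking of linear systems. J. Dynamic Systems, Measurement, and Control, 1999.

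## Appendix A. Zero dynamics and the classification (Section 2)

### A.1 Proof of Lemma 1

Let $\hat x_{t+1}=A\hat x_t+Bu_t$ with $\hat x_1=0$, so that $z_t=C\hat x_{t+1}$. Choose $E$ with $CBE=I$, and let $\Pi=I-BEC$, which is a projection onto $\ker C$. The inputs that produce a given response $z_t$ are exactly
$$u_t=E(z_t-CA\hat x_t)+u'_t,\qquad u'_t\in\ker CB .$$
Put $x'_t=\Pi\hat x_t$. Then $\hat x_t=BEz_{t-1}+x'_t$ and
$$x'_{t+1}=A'x'_t+J'z_{t-1}+B'u'_t,$$
where $A'=\Pi A|_{\ker C}$, $J'=\Pi ABE$ and $B'=B|_{\ker CB}$.

The zeros are precisely the uncontrollable eigenvalues of $(A',B')$. Indeed, restricting $\mathsf l$ to $\ker C$ gives a left eigenvector $\mathsf l'$ of $A'$ with $\mathsf l'B'=0$. Conversely, such an eigenvector gives a zero with $\mathsf l=\mathsf l'\Pi$ and $\mathsf j=\mathsf l'J'$. The multiplicity of a zero is its multiplicity as an uncontrollable eigenvalue.

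Let $\mathcal S$ be the sum of the controllable subspace of $(A',B')$ and the stable subspace of $A'$. Let $F$ and $J$ be the maps induced by $A'$ and $J'$ on the quotient $\ker C/\mathcal S$. The eigenvalues of $F$ are the unstable zeros, and $v_t=x'_{t+2}\bmod\mathcal S$ satisfies (1).

Since $v_t$ is a linear function of $\hat x_{t+1}$ and $A$ is stable, (a) follows.

For (b), fix a complement of $\mathcal S$, and choose $u'_t$ by a feedback that stabilizes the $\mathcal S$-component of $x'_t$. That component is then a stable system driven by $z$ and $v$. This bounds $\hat x_t$, and hence $u_t$.

Finally, a left eigenvector of $F$ that annihilates $J$ would give $\mathsf lA=\lambda\mathsf l$ with $|\lambda|>1$. This contradicts the stability of $A$, so $(F,J)$ is controllable. ∎

### A.2 The hypotheses hold almost everywhere

**Case $d_u\ge d_y$.** For almost every $(B,C)$, both $B$ and $CB$ have full rank. Fix such a pair. The map $A\mapsto(A',J')$ is linear and onto, so it suffices to consider almost every $(A',J')$.

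If $d_u>d_y$, then either $\ker C=\{0\}$ or $B'\ne0$. Hence $(A',B')$ is controllable for almost every $A'$, and there are no zeros.

If $d_u=d_y$, the zeros are the eigenvalues of $A'$. For almost every $A'$ they are simple, avoid the unit circle, and have distinct pairwise products. Fix such an $A'$, and let $\mathsf l'_1,\mathsf l'_2$ be two independent left eigenvectors. Since $d_y\ge2$, the exterior product $\mathsf l'_1J'\wedge\mathsf l'_2J'$ is a nonzero polynomial in $J'$. So for almost every $J'$, no two directions are parallel.

**Case $d_u<d_y$.** Write
$$\det(I-\zeta A)^{d_u}\,\mathcal D(\zeta)=(1-\zeta)Q(\zeta). \tag{3}$$
Here $Q$ is a real polynomial whose degree is at most some fixed $D\ge1$ and whose coefficients are rational in $(A,B,C)$. If $Q$ has a root on the unit circle, it shares that root with $\zeta^DQ(1/\zeta)$. The resultant of these two polynomials, taken with formal degrees $D$, then vanishes.

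This resultant is not identically zero. To see this, take $B=\binom I0$ and $C=(I\ \ 0)$, and let $A$ have a single nonzero entry $A_{d_u+1,1}=1$. Then $Q=1$. Condition (b) of Theorem 3 therefore holds almost everywhere. For Remark 1, use instead the example $A=0$ with $(CB)_{11}=1$.

### A.3 Proof of Theorem 1

In view of Theorems 2 and 3 and Section A.2, only two standard bounds remain.

**A $T^{2/3}$ upper bound for every plant.** We use the mini-batching of Arora et al. (2012). Play each point of `BASE` for a block of $\lceil T^{1/3}\rceil$ rounds, and return the normalized average cost of the block. Given the earlier inputs, this is a bounded convex function of the point played. By stability, the block's total cost at $\theta$ differs from $\sum_tq_t(G_t\theta)$ by $O(1)$. Fact 1 gives regret $\tilde O(d^{3/2}T^{2/3})$.

**A $\sqrt T$ lower bound.** For almost every plant, $G(1)\ne0$. Take a constant $y^{\rm nat}$ and a policy $\theta$ with $G_t\theta\to z_\infty\ne0$. Let $q_t(z)$ be a small multiple of $\pm\langle z_\infty,z\rangle$, with independent fair signs. Every controller has expected total cost zero. The better of $\theta$ and $-\theta$ has expected total cost $-\Omega(\sqrt T)$. ∎

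## Appendix B. Regret of `ZCC` (Section 3)

### B.1 Proof of Lemma 2

**No unstable zero.** Take $\rho_t=\mathbf 1\{t\ge s\}$ and $\iota=0$.

**One unstable zero.** Here $F=\lambda$ is real and $J$ is a nonzero row vector. Put $\gamma_t=\lambda^{-(t-s)}V_t\Delta$, so that
$$\gamma_t-\gamma_{t-1}=\lambda^{-(t-s)}JG_t\Delta .$$
We use a single correction $\iota_s=\delta J^\top/\|J\|^2$, with $\delta$ chosen below. For $t\ge s$, the state driven by $S$ satisfies
$$\lambda^{-(t-s)}v_t=\delta+\sum_{r=s}^t\rho_r(\gamma_r-\gamma_{r-1}). \tag{4}$$

If $|\gamma_{s-1}|\le1/T$, take $\delta=\gamma_{s-1}$ and $\rho_t=1$ for all $t\ge s$. Then (4) equals $\gamma_t$, as required. This case includes every $s\le0$, for which $\delta=0$.

Otherwise take $\delta=\operatorname{sign}(\gamma_{s-1})/T$. Let $t^*$ be the first $t\ge s$ with $\operatorname{sign}(\delta)\gamma_t\le1/T$. Since $|\gamma_t|\lesssim|\lambda|^{-(t-s)}$, we have $t^*<s+\ell$ for a suitable $\ell=O(\log T)$. Set
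$$\rho_t=0\quad(t<t^*),\qquad \rho_{t^*}=\frac{\gamma_{t^*}-\delta}{\gamma_{t^*}-\gamma_{t^*-1}},\qquad \rho_t=1\quad(t>t^*).$$
The number $\delta$ lies between $\gamma_{t^*-1}$ and $\gamma_{t^*}$, so $\rho_{t^*}\in[0,1]$. By (4), $v_t=V_t\Delta$ for $t\ge t^*$. For $s\le t<t^*$ we have $|v_t|=|\lambda|^{t-s}/T\le|V_t\Delta|\lesssim1$. The construction is causal because $\gamma_t$ is known in round $t$.

**Preview.** Take $\rho_t=\mathbf 1\{t\ge s+\ell\}$. By controllability, corrections in rounds $s,\dots,s+k-1$ can steer the state to $F^{-(\ell-k)}V_{s+\ell-1}\Delta$. This vector has norm $O(1/T)$ for a suitable $\ell=O(\log T)$, and it is zero if $s\le0$. The state then evolves freely, remains bounded, and reaches $V_{s+\ell-1}\Delta$ in round $s+\ell-1$. ∎

### B.2 Proof of Theorem 2

**The inputs are bounded.** Blocks have length at least $4\ell$, and $s_1+\ell\le0$ and $s_{n+1}>T$. A detour is supported on $[t_j-\ell,t_j+\ell]$. It begins after the block's initial switch has finished, and its contribution to the state is zero from round $t_j+\ell$ on.

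By Lemma 2, linearity and induction, block $j$ ends in state $V_t\mu_j$, and the state is $O(1)$ throughout. Lemma 1(b) then bounds the inputs.

**The cost in one round.** Up to corrections of size $O(1/T)$, the response is $G_t\theta_t$ for a point $\theta_t$ described below. The corrections cost $O(1)$ in total. Write $f_t(\pi)=\mathbb E_{X\sim\pi}f_t(X)$.

Outside a detour, in block $j$ we have $\theta_t=(1-\phi_j(t))\mu_{j-1}+\phi_j(t)\mu_j$. By Jensen's inequality,
$$f_t(\theta_t)\le(1-\phi_j(t))f_t(\pi_{j-1})+\phi_j(t)f_t(\pi_j).$$

During a detour, abbreviate $\mu=\mu_j$, and let $\rho(X)\in[0,1]$ be the coefficient of $G_t(X-\mu)$ in $D_t(X)$. On heads,
$$\theta_t=\rho(X_j)X_j+(1-\rho(X_j))\mu .$$
On tails,
$$\theta_t=\mu-\mathbb E[\rho(X)(X-\mu)]=\mathbb E\big[(1-\rho(X))X+\rho(X)\mu\big].$$
Both points lie in $\mathcal K$. Apply convexity to each and average over the coin and $X_j$. The terms containing $\rho$ cancel, and the expected loss is at most
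$$\tfrac12f_t(\pi_j)+\tfrac12f_t(\mu)\le f_t(\pi_j).$$
Combining the two cases, for $1\le t\le T$,
$$\mathbb Ef_t(\theta_t)\le\mathbb E\sum_j\big(\phi_j(t)-\phi_{j+1}(t)\big)f_t(\pi_j). \tag{5}$$

**Filtration and independence.** Let $\mathcal F_j$ be generated by $s_1,\dots,s_{j+1}$ and all other randomness of blocks $1,\dots,j$. By induction, $\pi_j$ is $\mathcal F_{j-3}$-measurable. Hence $\mu_{j-1},\mu_j,\mu_{j+1}$ and $\omega_j$ are $\mathcal F_{j-2}$-measurable. The variables $s_j,s_{j+1},t_j$ and the $j$th coin are independent of $\mathcal F_{j-2}$.

It follows that we may replace $\phi_j-\phi_{j+1}$ by $\omega_j$ in (5). These weights are nonnegative, and they telescope to $\sum_j\omega_j(t)=1$.

It also follows that the convex function $g_j:\mathcal K\to[0,1]$ does not depend on the fresh randomness used to draw $X_j$. At a probe, the response in round $t_j$ is exactly $G_{t_j}X_j$, and $\omega_j(t_j)$ can be computed by that round. So the controller can evaluate $g_j(X_j)$, and Fact 1 applies to each copy.

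**The weights are rarely truncated.** Adjacent probabilities in the law of $\xi_j$ differ by a factor of two, and each endpoint has probability at most $2^{-h}$. Therefore
$$\mathbb P(s_j\le t)\le2\,\mathbb P(s_j\le t-2\ell)+2^{-h},$$
$$\mathbb P(s_{j+1}>t-\ell)\le2\,\mathbb P(s_{j+1}>t+\ell)+2^{-h}.$$
The weight $\omega_j(t)$ vanishes outside $I_j$, and it is at most the product of the two left-hand sides. For $t\in I_j$,
$$p_j(t)=\frac{1}{4H}\,\mathbb P(s_j\le t-2\ell)\,\mathbb P(s_{j+1}>t+\ell).$$
Thus $\omega_j(t)\le16Hp_j(t)+5/T$.

**Assembling the bound.** Fix $\theta\in\mathcal K$. By (2),
$$16H\,\mathbb E[g_j(X_j)-g_j(\theta)]=\mathbb E\sum_t\min\{\omega_j(t),16Hp_j(t)\}\big(f_t(\pi_j)-f_t(\theta)\big).$$
Each round belongs to at most two of the intervals $I_j$. Hence (5) gives
$$\mathbb E\sum_{t=1}^T\big(f_t(\theta_t)-f_t(\theta)\big)\le16H\,\mathbb E\sum_{j=1}^n\big(g_j(X_j)-g_j(\theta)\big)+10 .$$
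Fact 1, applied to the three copies, bounds the right side by $\tilde O(Hd^{3/2}\sqrt n)=\tilde O(d^{3/2}\sqrt T)$. The adversary is oblivious, so we may take $\theta$ to be the best policy. ∎

## Appendix C. Lower bound: Proof of Theorem 3 (Section 4)

A *trap* is a random collection of the following objects, drawn before the game and bounded by $O(1)$:

- reference inputs $u^\circ_t$, with responses $z^\circ_t$;
- penalty matrices $P_t$;
- readout vectors $\mathsf g_i$, attached to deterministic rounds $t_1<\dots<t_I$, where $I\gtrsim T$.

For an input sequence with responses $z_t$, define
$$r_i=\langle\mathsf g_i,z_{t_i}\rangle,\qquad \mathrm{Pen}=\sum_{t=1}^T\|P_tz_t\| .$$
The sequence is *nonanticipating* if $u_t$ depends only on the trap's data through round $t$ and on randomness independent of the trap. We require two properties.

**(T1)** $\sum_t\|P_tz^\circ_t\|+\sum_i|\langle\mathsf g_i,z^\circ_{t_i}\rangle-1|\lesssim1$.

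**(T2)** For every nonanticipating sequence with $\|u_t\|\le e^{cT}$ and all deterministic indices $i_1<i_2<\cdots$,
$$\mathbb E\sum_a(\bar r_{i_{a+1}}-\bar r_{i_a})^2\lesssim1+\mathbb E\,\mathrm{Pen}.$$

Section C.1 shows that a trap implies the theorem. Sections C.2–C.4 construct one in case (a), and Section C.5 constructs one in case (b).

### C.1 From a trap to a regret bound

**The instance.** Set $w_t=0$ and $e_t=(u^\circ_t,0)$. The benchmark class then contains the policies $u_t=\pm u^\circ_t$.

We use the random walk of Dekel et al. (2014). Let $\mathrm{par}(i)$ be $i$ minus the largest power of two dividing $i$. Let $W_0=0$ and let the increments $W_i-W_{\mathrm{par}(i)}$ be independent $\mathcal N(0,\varsigma^2)$ variables, with $\varsigma=1/(10\log_2T)$. Each $W_i$ is a sum of at most $1+\log_2T$ increments, so $\mathbb P(\max_i|W_i|>\frac12)\le\frac18$. Let $\hat W_i$ be $W_i$ clipped to $[-2,2]$.

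For a fair sign $\chi$ and a parameter $\varepsilon\le\frac12$, define $q_t(z)=\|P_tz\|$ in ordinary rounds. In round $t_i$, add
$$\varepsilon\chi\bar r+(|r|-1)_++\hat W_i,\qquad r=\langle\mathsf g_i,z\rangle .$$
This function of $r$ has slopes $-1,\varepsilon\chi,1$, so it is convex. Rescaling the signals and the costs by constants gives Assumption 1 and affects only the constants in the bound.

Compare with the policy $-\chi u^\circ$. By (T1),
$$\mathbb E[\mathrm{Regret}_T]\ge\mathbb E\,\mathrm{Pen}+\varepsilon\sum_i\mathbb E[1+\chi\bar r_i]-O(1). \tag{6}$$

**Information.** Condition on the trap and on the controller's random seed. The only informative observations are $O_i=\varepsilon\chi\bar r_i+\hat W_i$. Censor the transcript at the first $i$ with $|O_i|>1$, recording only that this has happened. Censoring has probability at most $\frac18$.

Until then, the next censored observation is a function of a Gaussian variable with variance $\varsigma^2$ and mean
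$$O_{\mathrm{par}(i)}+\varepsilon\chi(\bar r_i-\bar r_{\mathrm{par}(i)}),$$
where $O_0=r_0=0$. Let $\mathrm{TV}$ be the total variation distance between the joint laws of trap, seed and censored transcript under $\chi=\pm1$. Apply the chain rule for relative entropy and Pinsker's inequality in both directions, and average. This gives
$$\mathrm{TV}^2\le\frac{\varepsilon^2}{\varsigma^2}\,\mathbb E\sum_i(\bar r_i-\bar r_{\mathrm{par}(i)})^2 .$$

Group the indices by the value of $i-\mathrm{par}(i)$. There are at most $1+\log_2T$ groups. Within each group the intervals $[\mathrm{par}(i),i]$ are disjoint, and only one has $\mathrm{par}(i)=0$. The controller is nonanticipating, so (T2) applies to each group:
$$\mathrm{TV}^2\lesssim\varepsilon^2\log^3T\,(1+\mathbb E\,\mathrm{Pen}). \tag{7}$$

**Conclusion.** Take $\varepsilon=c'T^{-1/3}/\log T$, with $c'$ small. If $\mathbb E\,\mathrm{Pen}\ge\varepsilon T$, the bound follows from (6), whose summands are nonnegative.

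Otherwise (7) gives $\mathrm{TV}\le\frac18$. The uncensored laws are then within distance $\frac14$, so $\mathbb E[\chi\bar r_i]\ge-\frac14$. Again (6) gives regret $\gtrsim\varepsilon T$. By averaging, some deterministic instance attains this bound.

**Quadratic costs.** Use $\|P_tz\|^2$ in every round, and add $\frac\varepsilon2(r+\chi)^2+\hat W_i$ in round $t_i$. Put $\mathrm{Pen}_2=\sum_t\|P_tz_t\|^2$. Then
$$\mathbb E[\mathrm{Regret}_T]\ge\mathbb E\,\mathrm{Pen}_2+\frac\varepsilon2\sum_i\big(\mathbb E[1+\chi\bar r_i]\big)^2-O(1).$$
The informative observations are now $\varepsilon\chi r_i+\hat W_i$. Bounded inputs give $|r_i|\le\kappa$ for a constant $\kappa\ge1$. Applying (T2) to the inputs $u_t/\kappa$ yields (7) again, with a constant depending on $U$.

By Cauchy–Schwarz, $\mathbb E\,\mathrm{Pen}\le\sqrt{T\,\mathbb E\,\mathrm{Pen}_2}$. Take $\varepsilon=c'(T\log^3T)^{-2/5}$. Either $\mathbb E\,\mathrm{Pen}_2\ge\varepsilon T$ or $\mathrm{TV}\le\frac18$. In both cases the regret is $\gtrsim\varepsilon T$.

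### C.2 Steering under one constraint per round

Assume case (a). Number the unstable zeros so that $\lambda_1,\lambda_2$ are both real or form a conjugate pair. In suitable real coordinates,
$$F=\begin{pmatrix}F_1&0\\0&F_2\end{pmatrix},\qquad J=\binom{J_1}{J_2},\qquad v=(v^1,v^2),$$
where $F_1$ is $2\times2$ with eigenvalues $\lambda_1,\lambda_2$. The two directions are not parallel, so $J_1$ has rank two. Fix a real unit row vector $N\in\mathbb R^2$ that is not a left eigenvector of $F_1$.

**Lemma 3.** There are $\tau_0\ge2$ and $\eta_0>0$ with the following property. Suppose $L$ is within $\eta_0$ of $N$ or of $-N$, and $v=(v^1,v^2)$ satisfies $Lv^1=0$. Then
$$v=\sum_{s=2}^{\tau_0}F^{-s}Jz_s$$
for some vectors $z_s$ with $LF_1^{-s}J_1z_s=0$ and $\|z_s\|\lesssim\|v\|$.

*Proof.* All sums of this form lie in the hyperplane $\{Lv^1=0\}$. We first show that, for $L=N$ and unrestricted $s\ge2$, they span it.

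Suppose a row vector $M$ annihilates all these sums. Then $MF^{-s}J$ is a multiple of $NF_1^{-s}J_1$ for every $s\ge2$. Expand $M$ and $(N,0)$ in the left eigenvectors of $F$. Let the coefficients be $M_1,\dots,M_k$ and $N_1,N_2$, and note that $N_1N_2\ne0$. With $\mathsf j_i$ the zero directions,
$$\sum_{i=1}^k\sum_{a=1}^2M_iN_a(\lambda_i\lambda_a)^{-s}\,\mathsf j_i\wedge\mathsf j_a=0\qquad\text{for all }s\ge2 .$$
The terms with $i=a$ vanish, and distinct exponentials are linearly independent. General position therefore gives $M_i=0$ for $i\ge3$, and $M_1N_2=M_2N_1$. Thus $M$ is a multiple of $(N,0)$, which proves the claim.

By finite dimension, some finite range $2\le s\le\tau_0$ already suffices. Since $LF_1^{-s}J_1\ne0$, its kernel varies continuously with $L$. The resulting linear map therefore has constant rank $k-1$ for $L$ near $N$, and its pseudoinverse is bounded there. The constraints are unchanged when $L$ is replaced by $-L$. ∎

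We now fix the constants of the construction. Let $a\in\mathbb R^2$ be a unit vector with $Na=0$. The sequence $NF_1^{-\tau}a$ vanishes at $\tau=0$ but not identically. It is therefore a nonzero multiple of $\lambda_1^{-\tau}-\lambda_2^{-\tau}$.

Since $\lambda_1\ne\lambda_2$, there is $c_0\in(0,1]$ such that
$$|NF_1^{-\tau}a|\ge c_0\|F_1^{-\tau}\| \tag{8}$$
for infinitely many $\tau$. If the moduli differ, this holds for all large $\tau$. If they are equal, it holds whenever $|(\lambda_1/\lambda_2)^\tau-1|\ge1$, which happens infinitely often.

Set $\eta=\min\{\eta_0/2,\,c_0/4\}$. Choose $\tau\ge\tau_0$ satisfying (8) and $\|F_1^{-\tau}\|\le\eta/2$. Put $\beta=c_0\|F_1^{-\tau}\|/2$.

### C.3 Construction of the trap

The construction runs in episodes of $\tau$ rounds. At the start of each episode we hold a row vector $L$, and the reference policy has state $(V,0)$, where
$$\|L\|\le\eta,\qquad |La|\ge\beta,\qquad V=\frac{a}{La}. \tag{9}$$
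In particular, $LV=1$ and $NV=0$.

Initially $L=\eta a^\top$. By controllability, the reference policy reaches $(V,0)$ in the first $k$ rounds, during which $P_t=0$. Within an episode, number the rounds $s=1,\dots,\tau$.

**Round 1.** Draw a fair sign $\sigma$ and put $L'=L+\sigma N$. Let $b$ be a unit vector with $L'b=0$. Since $J_1$ has rank two, we can choose a bounded $z^\circ_1$ with $F_1^{-1}J_1z^\circ_1=b$. Set
$$P_1=L'F_1^{-1}J_1,\qquad \mathsf g=(F_1^{-1}J_1)^\top b .$$
This is the episode's readout round. We have $P_1z^\circ_1=0$, $\langle\mathsf g,z^\circ_1\rangle=1$ and $L'(V+b)=1$.

**Rounds $2,\dots,\tau$.** Let $N'$ be a row vector of norm $\eta$ with $N'(V+b)=0$. Draw a new fair sign $\sigma'$, and set
$$L''=L'+\sigma'N',\qquad P_s=L''F_1^{-s}J_1,\qquad L^{\rm new}=L''F_1^{-\tau}.$$
Since $\|L''-\sigma N\|\le2\eta$, the choice of constants gives $\|L^{\rm new}\|\le\eta$ and $|L^{\rm new}a|\ge\beta$. Define $V^{\rm new}=a/(L^{\rm new}a)$.

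The reference policy ends the episode in state $(V^{\rm new},0)$ if and only if
$$\sum_{s=2}^\tau F^{-s}Jz^\circ_s=\big(F_1^{-\tau}V^{\rm new}-V-b,\ -F_2^{-1}J_2z^\circ_1\big).$$
Applying $L''$ to the first component of the right side gives $1-1=0$. Lemma 3 therefore supplies bounded solutions with $P_sz^\circ_s=0$. This restores (9).

**The end of the game.** Run as many episodes as fit into the first $T/2$ rounds. Let $I$ be their number and $T_0$ the last round used. For $t\le T_0$, obtain bounded inputs $u^\circ_t$ from Lemma 1(b). That map is causal, so the data through any round depend only on the signs drawn so far.

For $t>T_0$, set $u^\circ_t=0$ and let $P_t$ be the identity. The reference response then decays geometrically, so (T1) holds.

### C.4 Verification of (T2)

**The controller's position moves as a martingale plus a penalized drift.** Consider episode $i$. Let $v\in\mathbb R^2$ be the first component of the controller's state (1) at the start of the episode. Put
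$$v^+=v+F_1^{-1}J_1z_1,\qquad \alpha_i=Lv,\qquad \nu=Nv,\qquad \nu'=N'v^+ .$$
We call $\alpha_i$ the position. Define
$$\alpha'=\alpha_i+\sigma\nu,\qquad \alpha''=\alpha'+P_1z_1,\qquad \alpha'''=\alpha''+\sigma'\nu' .$$
Then $\alpha''=L'v^+$ and $\alpha'''=L''v^+$. By (1),
$$\alpha_{i+1}=\alpha'''+\sum_{s=2}^\tau P_sz_s .$$

Because the inputs are nonanticipating, $\sigma$ is independent of the past and of $(\alpha_i,\nu)$. Likewise $\sigma'$ is independent of the past and of $(\alpha'',\nu')$. So the position changes by two martingale differences and by terms of total size at most
$$\mathrm{Pen}_i=\sum_{s=1}^\tau|P_sz_s| .$$

**The readout is close to the position.** The rows $L,N$ take the values $0,\nu$ on the vector $v-\alpha_iV$. Their determinant has absolute value $|La|\ge\beta$.

The rows $L',N'$ take the values $\sigma\nu+P_1z_1$ and $\nu'$ on the vector $v^+-\alpha_i(V+b)$. Their determinant has absolute value $\eta/\|V+b\|\gtrsim1$.

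These facts bound both vectors. Since $r_i=\langle b,v^+-v\rangle$, we obtain
$$|r_i-\alpha_i|\lesssim|\nu|+|\nu'|+\mathrm{Pen}_i . \tag{10}$$

**A potential function.** Let $\psi(0)=0$ and $\psi'=\arctan$. This function is nonnegative, convex and $2$-Lipschitz. Define
$$D_\psi(y,x)=\psi(y)-\psi(x)-\psi'(x)(y-x),\qquad \delta(y,x)=\min\Big\{1,\frac{|y-x|}{1+|x|}\Big\}.$$
We claim that
$$\delta(y,x)^2\le8D_\psi(y,x),\qquad |\bar y-\bar x|\le6\,\delta(y,x). \tag{11}$$
For the first inequality, note that $\psi''\ge1/(4(1+|x|)^2)$ within distance $1+|x|$ of $x$, and that $D_\psi(\cdot,x)$ increases away from $x$. The second is immediate if $|x|\le2$. If $|x|>2$ and $\bar y\ne\bar x$, then $|y-x|\ge|x|-1$, so $\delta(y,x)\ge\frac13$.

Put
$$\mathcal A_i=\mathbb E\psi(\alpha_{i+1})-\mathbb E\psi(\alpha_i)+2\,\mathbb E\,\mathrm{Pen}_i .$$
The martingale differences have conditional mean zero, and $|\psi'|\le2$. Therefore
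$$\mathcal A_i\ge\mathbb E\big[D_\psi(\alpha',\alpha_i)+D_\psi(\alpha''',\alpha'')\big]\ge0, \tag{12}$$
and, for $i<i'$,
$$\mathbb ED_\psi(\alpha_{i'},\alpha_i)\le\mathcal A_i+\dots+\mathcal A_{i'-1}. \tag{13}$$

To bound the sum of the $\mathcal A_i$, solve (1) backward from round $T$:
$$v_{T_0}=F^{-(T-T_0)}v_T-\sum_{t>T_0}F^{-(t-T_0)}Jz_t .$$
By Lemma 1(a), $\|v_T\|\lesssim e^{cT}$, so the first term is $O(1)$ when $c$ is small. The second term is $O(\mathrm{Pen})$, because $P_t$ is the identity after round $T_0$. Hence $|\alpha_{I+1}|\lesssim1+\mathrm{Pen}$, and telescoping gives
$$\sum_i\mathcal A_i\lesssim1+\mathbb E\,\mathrm{Pen}. \tag{14}$$

**Combining the bounds.** We next show that
$$\delta(r_i,\alpha_i)\lesssim\delta(\alpha',\alpha_i)+\delta(\alpha''',\alpha'')+\min\{1,\mathrm{Pen}_i\}.$$
If $|\nu|+\mathrm{Pen}_i\ge(1+|\alpha_i|)/2$, the right side is at least $\frac14$ and there is nothing to prove. Otherwise $1+|\alpha''|\le2(1+|\alpha_i|)$, and the inequality follows from (10).

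Square this inequality and use (11) and (12). This gives
$$\mathbb E(\bar r_i-\bar\alpha_i)^2\lesssim\mathcal A_i+\mathbb E\,\mathrm{Pen}_i .$$
By (11) and (13), for $i<i'$,
$$\mathbb E(\bar\alpha_{i'}-\bar\alpha_i)^2\lesssim\mathcal A_i+\dots+\mathcal A_{i'-1}.$$
Sum these two estimates along any increasing sequence of indices and apply (14). This proves (T2), and hence case (a).

### C.5 Plants with fewer inputs than outputs

Assume case (b). Then $z^*\ne0$, because $\mathcal D$ is not identically zero.

For $t\le T/2$, let $u^\circ_t$ be the first basis vector, and let $P_t$ be the orthogonal projection onto $(z^*)^\perp$. Make each of these rounds a readout round, with $\mathsf g=z^*/\|z^*\|^2$. For $t>T/2$, let $u^\circ_t=0$ and let $P_t$ be the identity. The reference response converges geometrically to $z^*$ and then to zero, so (T1) holds.

Expand $\mathcal D$ along its last column and multiply by $\det(I-\zeta A)^{d_u}$. This yields a polynomial row vector $\Lambda$ with
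$$\Lambda(\zeta)G(\zeta)=0,\qquad \Lambda(\zeta)z^*=(1-\zeta)Q(\zeta),$$
where $Q$ is as in (3). By hypothesis, $Q$ has no root on the unit circle.

Take any input sequence. Extend its response by zero outside $[1,T]$, and put $r_t=\langle\mathsf g,z_t\rangle$ for all $t\in\mathbb Z$. The convolution $\Lambda*z$ vanishes through round $T$. After round $T$ it involves only the last $O(1)$ responses, which are fully penalized. Thus $\|\Lambda*z\|_{\ell^1}\lesssim\mathrm{Pen}$.

We also have $\sum_t\|z_t-r_tz^*\|\le\mathrm{Pen}$. Consequently,
$$\big\|\big((1-\zeta)Q\big)*r\big\|_{\ell^1}\lesssim\mathrm{Pen}.$$
On the unit circle, $1/Q$ has an absolutely summable Laurent series. Convolving with it gives
$$\sum_t|r_t-r_{t-1}|\lesssim\mathrm{Pen}.$$
Since $(\bar r-\bar r')^2\le2|r-r'|$ for all real $r,r'$, property (T2) follows. This completes the proof of Theorem 3. ∎
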